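# Learning Auctions from Voluntary Bidding Rings When a Few Bidders Stay Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy protects a seller who learns from past bids against a lone manipulator. We ask whether she can also learn from bidders who manipulate together. In each of $T\ge N$ rounds, one bidder is drawn at random from each of $n$ populations of size $N$, with a fresh independent value in $[0,1]$. Bidders may form a ring of any size, with binding contracts and side payments. Membership is voluntary, and each bidder may independently be a myopic *maverick* who stays out. Each population has $m$ mavericks in expectation.

If the ring fixes its plans before each auction and does not trade items, a polynomial-time sequence of truthful auctions earns Myerson's revenue up to $\tilde O(n^2m^{-1/6})$ per round. The exponent $1/6$ is optimal, already for $n=1$. Suppose the ring can also pool values and trade items within an auction, and leaves bidders no worse off in total than competition does. For identically distributed regular values, an interim individually rational mechanism still earns Myerson's revenue up to $O_n(m^{-1/74})$. For unequal distributions this is impossible. The guarantees depend on the number of mavericks, and not on their share of the market.

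## 1 Introduction

A seller who tunes tomorrow's auction on today's bids invites bidders to understate their demand. Abernethy, Cummings, Kumar, Morgenstern and Taggart [1] call this *strategic overfitting*. They counter it with differential privacy, under which a bidder who appears in few rounds can barely move the seller's estimate. But all bidders in a population want the same estimate to be low, and they can agree to lower it together. Privacy says nothing useful about a group that controls most of the data. Such a ring looks like one patient buyer who is present in every round, and against that buyer learning is impossible [3].

This paper shows that the comparison fails when the ring has to persuade bidders to join. A low estimate is a public good: a bidder who stays out enjoys it without distorting her own bids. If everyone is known to be available, the ring can solve this problem by insisting on unanimity. Suppose instead that a random set of about $m$ bidders per population stays out in any case. One more refusal is then hard to detect, and the ring can afford distortions costing only $O(n/\sqrt m)$ per round. The seller's task is to make every damaging lie cost more than that. She cannot simply learn from the mavericks, because she cannot recognize them and they may supply a vanishing fraction of the bids.

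We give two algorithms, each with a corresponding impossibility result.

The first faces *planning rings*, which coordinate freely between auctions but not during one, and do not trade items. For arbitrary independent value distributions, it loses $\tilde O(n^2m^{-1/6})$ per round against every voluntary ring (Theorem 8). In particular, the bound holds in every Bayes–Nash equilibrium of the repeated game. Every seller must lose $\Omega(m^{-1/6})$, already with one population (Theorem 9). So learning against planning rings is possible exactly when $m\to\infty$.

The second faces *rigging rings*, which also pool their values inside each auction and hand the items to the members who want them most. Such a ring can use its rigging profits to pay for misleading the seller. We remove those profits by having the seller run the ring's internal auction herself. For identical regular distributions and fixed $n$, she then learns to earn Myerson's revenue against every voluntary ring that is worth forming (Theorem 12). With unequal distributions, every seller loses a constant per round (Theorem 13).

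**Related Work** Our populations and benchmark come from [1], which builds on Liu et al. [12]. The exact-equilibrium theorem of [1] assumes that bid distributions change slowly, and its revenue loss does not vanish. Huh and Kandasamy [10] obtain a truthful equilibrium with sublinear regret for discrete types. These results concern unilateral deviations. Deng et al. [8] bound the influence of groups that control a small share of the samples. We allow the ring to control almost every bid. In exchange we assume random participation and mavericks, so our theorems do not formally contain theirs.

McAfee and McMillan [15] describe how rings operate. Che and Kim [4] and Pavlov [18] design optimal collusion-proof mechanisms for a seller who knows the prior.

Several of our tools are borrowed.

- Our stability condition is the internal stability of d'Aspremont et al. [7].
- Lemma 4 adapts the commitment-type argument of Sugaya and Wolitzky [19], which is related to the pivotality bounds of [14, 2].
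- The one-round mechanism in Section 4 is a $J$-item version, with a reserve and a fee, of the guaranteed-utility mechanism of Csóka et al. [6] in its prior-free form due to Csóka [5].
- Widening confidence bounds against corruption follows [13], and our hard distributions follow [11].

Auction learning from corrupted distributions is studied in [9]. Here corruption is limited by its cost to the bidders, which depends on the auctions the seller runs.

## 2 Model and Preliminaries

**The model** There are $n$ populations of $N$ unit-demand bidders, and $T\ge N$ rounds. In each round the seller has $J\le n$ identical items. One bidder is drawn uniformly from each population $i$ and receives a value $v_{i,t}\sim D_i$ in $[0,1]$. All draws are independent. Bidders know $\mathbf D=D_1\times\cdots\times D_n$, have quasi-linear utility, and do not discount.

The seller does not know $\mathbf D$. She sees populations but not identities. She commits to a *policy*, which maps the transcript of earlier rounds to a one-round mechanism announced before the draw. The mechanism takes simultaneous messages and may toss fresh coins. Any bidder may decline, in which case she receives and pays nothing.

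**Assumption 1.** *For a known integer $1\le m<N$, each bidder $a$ is independently a maverick ($X_a=1$) with probability $m/N$. A maverick signs no contracts. In each of her rounds she plays a best response for that round alone.*

All other bidders are *members*. We write $M_i$ for the number of mavericks in population $i$.

**Rings** A ring knows $\mathbf D$ and the policy. It observes $X$ and the entire past, including identities and values. It dictates the members' messages and selects among the mavericks' best responses. It may make any side payments to members whose total has expectation at most zero.

**Definition 2.** *A* planning ring *assigns each bidder, before each draw, a possibly randomized map from her value to her message. Winners keep their items. A* rigging ring *may in addition choose the members' messages after seeing who was drawn and the values of the drawn members, and may move items among the drawn members.*

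In *competitive play*, each round is played according to a Bayes–Nash equilibrium of the announced mechanism, selected as a function of $\mathbf D$ and the transcript. We regard this selection as part of the policy. For our algorithms it is truthful play. Our lower bounds apply to every policy for which competitive play exists under finitely supported priors. This includes all policies whose mechanisms are truthful or have finitely many messages.

Let $U_a$ be bidder $a$'s total payoff, including side payments.

**Definition 3.** *A ring is* stable *if $\mathbb E[U_a\mid X_a=0]\ge\mathbb E[U_a\mid X_a=1]$ for every $a$. It is* profitable *if $\sum_a\mathbb EU_a$ is at least its value under competitive play.*

Stability rules out just one deviation: refusing to join and then acting as a maverick. Competitive play is a stable and profitable planning ring. If there are no contracts and $X_a$ is private, every Bayes–Nash equilibrium of the repeated game is a stable planning ring.

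The next lemma says that a stable ring must pay the bidders nearly all that they could earn by free riding.

**Lemma 4.** *Let the random variables $G_{i,t}$ lie in an interval of length $R$. Suppose every bidder $a$ of population $i$ has $\mathbb E[U_a\mid X_a=1]\ge\frac1N\sum_t\mathbb E[G_{i,t}\mid X_a=1]$. Then in a stable ring,*
$$\sum_a\mathbb EU_a\ge\sum_{i,t}\mathbb EG_{i,t}-\frac{RnT}{2\sqrt m}.$$

*Proof.* Stability gives $\mathbb EU_a\ge\mathbb E[U_a\mid X_a=1]$. Summing over population $i$, we have $\frac1N\sum_a\mathbb E[G_{i,t}\mid X_a=1]=\mathbb E[G_{i,t}M_i/m]$. The variable $1-M_i/m$ has mean zero and variance at most $1/m$. Hence $\mathbb E[G_{i,t}(1-M_i/m)]\le R/(2\sqrt m)$. ∎

**Mechanism Design Basics** Let $\mathrm{OPT}(\mathbf D)$ be the optimal one-round revenue when $\mathbf D$ is known and nobody colludes. The *regret* is
$$\mathrm{Reg}=\mathrm{OPT}(\mathbf D)-\tfrac1T\,\mathbb E[\text{total revenue}].$$
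Put $q_i(x)=\Pr[v_i\ge x]$ and $\pi_i(\lambda)=\sup_{x\ge0}(x-\lambda)q_i(x)$. For $y\in[0,1]^n$, let $\mathrm{Top}(y)$ be the sum of the $J$ largest coordinates.

**Theorem 5** (Myerson [17]; see [16] for general distributions). *Let $\phi_i$ be the positive part of bidder $i$'s ironed virtual value. Then $\mathrm{OPT}(\mathbf D)=\mathbb E\,\mathrm{Top}(\phi)$, and $\mathbb E(\phi_i-\lambda)^+=\pi_i(\lambda)$ for all $\lambda\ge0$. If all $D_i$ equal one regular distribution, a $(J+1)$st-price auction with a reserve is optimal.*

Let $\lambda_i$ be the $J$th largest coordinate of $y_{-i}$, or $0$ if $J=n$. Then
$$\mathrm{Top}(y)=\mathrm{Top}(0,y_{-i})+(y_i-\lambda_i)^+.\tag{1}$$
Let $g(a)$ be the expectation of $\min\{J,\text{number of heads}\}$ for independent coins with biases $a_1,\dots,a_n$. For independent $y_i$ with $a_i(\lambda)=\Pr[y_i>\lambda]$,
$$\mathbb E\,\mathrm{Top}(y)=\int_0^1g(a(\lambda))\,d\lambda.\tag{2}$$
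The derivative $\partial_ig$ is the probability that fewer than $J$ of the other coins show heads. It lies in $[0,1]$ and is nonincreasing in $a$. So $g$ is nondecreasing, and concave along nonnegative directions.

## 3 Learning from Planning Rings

Algorithm 1 runs Myerson's auction on an optimistic estimate of demand. A ring can falsify a bid for free as long as the bid stays on the same side of its winning threshold. The algorithm therefore records only whether each threshold was met. Small random discounts stop values from clustering at a threshold. Rare audits play the role of the strictly truthful rounds in [1], but use only the prices on which the current auction relies.

---

**Algorithm 1:** Optimistic Myerson Auction with Audits

**Parameters:** $K=\lfloor m^{1/6}\rfloor$, $\delta=1/K$, $P=\{\delta,2\delta,\dots,1\}$, $C=\delta^2T$.

**Initialize:** test counts $c_i(p)=0$ and win counts $w_i(p)=0$ for all $i$ and $p\in P$.

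**For** $t=1,\dots,T$:

1. Set $\bar q_i(p)=\min\{1,\ \delta+(w_i(p)+2C)/c_i(p)\}$, or $1$ if $c_i(p)=0$. For $\lambda\in[0,1]$, let $s_i(\lambda)$ be the smallest $p\in P$ maximizing $(p-\lambda)\bar q_i(p)$.
2. Receive bids $b_i\in[0,1]$, treating a decline as $0$. Draw independent $\varepsilon_i$ uniformly from $[0,\delta)$ and set $z_i=b_i+\varepsilon_i$.
3. With probability $1-\delta$, hold an *ordinary round*. Bidder $i$ is eligible if $z_i\ge s_i(0)$, and then has score $y_i=\max\{\lambda:s_i(\lambda)\le z_i\}$. Select the $J$ eligible bidders with the highest scores, or all of them if there are fewer, breaking ties by index. Let $\theta_i\in P\cup\{\infty\}$ be the least $z_i$ at which $i$ would be selected.
4. Otherwise hold an *audit*. Draw $i$ and $\lambda\in[0,1]$ uniformly. Set $\theta_i=s_i(\lambda)$ and $\theta_j=\infty$ for $j\ne i$.
5. Set $x_i=\mathbf 1[z_i\ge\theta_i]$. If $x_i=1$, bidder $i$ receives an item and pays $\theta_i-\varepsilon_i$. If $\theta_i<\infty$, add $1$ to $c_i(\theta_i)$ and $x_i$ to $w_i(\theta_i)$.

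---

Appendix A.1 checks that scores and thresholds are well defined. Each round takes time polynomial in $n$ and $K$. A bidder's price does not depend on her bid, so each round is truthful in dominant strategies and ex post individually rational.

### 3.1 Incentive and Revenue Guarantees

Write $\tilde v_i=v_i+\varepsilon_i$. Let $L_{i,t}$ be the utility that the bidder from population $i$ gives up in round $t$ by not bidding her value. It equals $|\tilde v_i-\theta_i|$ if exactly one of $z_i,\tilde v_i$ is at least $\theta_i$, and is zero otherwise. Let $L=\sum_{i,t}L_{i,t}$.

**Lemma 6.** *Under Algorithm 1, every stable planning ring has $\mathbb EL\le nT/(2\sqrt m)$.*

*Proof.* Let $\mathbb E_t$ condition on everything determined before the draw in round $t$, including $X$ and the ring's maps. Put $G_{i,t}=\mathbb E_t(\tilde v_i-\theta_i)^+\in[0,1]$. Under $\mathbb E_t$, the pair $(\tilde v_i,\theta_i)$ is independent of which bidder is drawn from population $i$. A maverick does at least as well as by bidding her value, so the hypothesis of Lemma 4 holds. On the other hand, $\sum_a\mathbb EU_a\le\sum_{i,t}\mathbb EG_{i,t}-\mathbb EL$. ∎

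The main work, done in Appendix A, is to show that the seller's loss is controlled by the bidders' loss.

**Lemma 7.** *If $K\ge2$, then under Algorithm 1 every planning ring, stable or not, has*
$$\mathrm{Reg}\le O\Big(n^2\delta+n\log K\Big(\delta+\frac{\mathbb EL}{\delta^2T}\Big)\Big).$$

**Theorem 8.** *For every product distribution on $[0,1]^n$ and every stable planning ring, Algorithm 1 has $\mathrm{Reg}\le O(n^2m^{-1/6}\log(2m))$.*

*Proof.* If $m<64$, use $\mathrm{Reg}\le n$. Otherwise $K\ge2$ and $m^{-1/6}\le\delta\le2m^{-1/6}$. Lemma 6 gives $\mathbb EL/(\delta^2T)\le n\delta$. Apply Lemma 7. ∎

Each bidder appears $k=T/N$ times on average. If a fixed fraction of bidders are mavericks, the regret is therefore $\tilde O(n^2(k/T)^{1/6})$. No policy has a better exponent, even one that asks the bidders about $\mathbf D$ or pays them subsidies.

**Theorem 9.** *Let $n=J=1$ and $N\ge2m$. For every policy there are a finitely supported distribution and a stable, profitable planning ring without side payments under which $\mathrm{Reg}\ge m^{-1/6}/12000$.*

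The proof is in Appendix A.4.

## 4 Learning from Rigging Rings

The proof of Lemma 6 fails for rigging rings. A ring can suppress competition when only members are present and bid aggressively against mavericks. Membership then carries a private benefit, which the ring can tax to pay for a lie.

We now let all populations share one distribution $D$, and use an auction in which a lone bidder can secure a full $1/n$ share of the bidders' surplus.

### 4.1 A mechanism that leaves nothing to rig

For a reserve $r\in[0,1]$, define the surplus and demand
$$W_r(v)=\mathrm{Top}((v-r)^+),\qquad d_r(v)=\min\{J,\#\{i:v_i>r\}\}.$$
For a distribution $F$ on $[0,1]$, let $W_F(r)$ and $d_F(r)$ be their expectations under $v\sim F^n$. Then $W_F(r)=\int_r^1d_F$. Write $v_{(j)}$ for the $j$th largest value, with $v_{(n+1)}=0$, and set
$$B_F(r)=J\,\mathbb E(v_{(J+1)}-r)^+,\qquad R_F(r)=r\,d_F(r)+B_F(r).$$
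So $R_F(r)$ is the revenue of the $(J+1)$st-price auction with reserve $r$.

**Definition 10** (after [5, 6]). *In $\mathrm{Knockout}(r,f)$, each bidder either declines or pays the fee $f$ and reports a bid $b_i\in[0,1]$ and a distribution $F_i$ on $[0,1]$. A decliner is entered with $b_i=0$ and $F_i$ the point mass at $0$. Items go to the $d_r(b)$ highest bids. Let*
$$\Phi_i=\mathbb E\,W_r(b_1,\dots,b_i,V_{i+1},\dots,V_n),\qquad V_j\sim F_j\text{ independently}.$$
*Besides any fee, bidder $i$ pays $b_ix_i-(\Phi_i-\Phi_{i-1})-W_{F_i}(r)/n$, where $x_i$ is her allocation.*

This payment is zero for a decliner.

**Lemma 11.** *In $\mathrm{Knockout}(r,f)$:*

*(a) A bidder who enters and reports $(v_i,D)$ has expected utility $W_D(r)/n-f$ against any messages independent of $v_i$.*

*(b) If $\sigma$ items are sold, the payments other than fees total at least $r\sigma$, with equality if all report $D$.*

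*(c) If $f\le B_D(r)/n$, entering and reporting $(v_i,D)$ is an interim individually rational Bayes–Nash equilibrium.*

With the fee $B_D(r)/n$, the seller earns $R_D(r)$. To find the fee, she takes a claimed distribution from one bidder and checks it against purchases at random reserves.

For a parameter $\xi>0$, let $\rho_F$ be the probability density on $[0,1]$ maximizing $\int\rho R_F-\frac{\xi^2}2\int\rho^2$. Drawing reserves from $\rho_F$ prevents a small lie from switching the seller between two nearly optimal reserves.

---

**Algorithm 2:** Verified Knockout Auction

**Parameters:** $\xi=m^{-1/74}$, $T_1=\lceil\xi T\rceil$.

1. *Trial.* For $t\le T_1$, draw $r_t$ uniformly from $[0,1]$ and run $\mathrm{Knockout}(r_t,0)$. Let $\sigma_t$ be the number of items sold. Let $H$ be the report $F_1$ from round 1.
2. *Test.* Put $\widehat W(x)=\frac1{T_1}\sum_{t\le T_1}\sigma_t\mathbf 1[r_t\ge x]$. If $\|\widehat W-W_H\|_\infty>\xi^{16}$, close the market permanently.
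3. *Sale.* While the market is open, draw $r_t\sim\rho_H$ and run $\mathrm{Knockout}(r_t,f_t)$ with $f_t=(B_H(r_t)-\xi)/n$. Close permanently after $\lceil\sqrt T\rceil$ sale rounds in which someone declines.

---

Unlike Algorithm 1, this mechanism can charge or pay losing bidders. We make no claim about its running time and have not optimized its exponent.

### 4.2 Incentive and Revenue Guarantees

**Theorem 12.** *Let $D_1=\dots=D_n=D$. Against every stable and profitable rigging ring, Algorithm 2 earns average expected revenue at least $\sup_rR_D(r)-O_n(m^{-1/74})$. In particular, if $D$ is regular, then $\mathrm{Reg}\le O_n(m^{-1/74})$.*

Stability alone ensures that the seller earns nearly the benchmark for as long as the market is open. Profitability is used only to exclude rings that close the market at their own expense.

The common distribution cannot be dropped.

**Theorem 13.** *Let $n=2$, $J=1$ and $N\ge100m$. For every policy there are a finitely supported product distribution and a stable, profitable rigging ring under which $\mathrm{Reg}\ge1/100$.*

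Appendix B contains the proofs for this section.

# A Omitted Proofs for Planning Rings

## A.1 Revenue in a Single Round

Fix a round $t$ and work under $\mathbb E_t$. The triples $(v_i,\varepsilon_i,z_i)$ are independent across $i$, and $\theta_i$ is independent of the $i$th triple. Define
$$\bar\pi_i(\lambda)=\max_{p\in P}(p-\lambda)\bar q_i(p),\qquad\bar a_i(\lambda)=\bar q_i(s_i(\lambda)).$$

**Scores and thresholds.** Since $1\in P$ and $\bar q_i\ge\delta$, we have $\bar\pi_i(\lambda)\ge\delta(1-\lambda)$, and every maximizer at $\lambda$ is at least $\lambda$. Let $p$ and $p'$ be maximizers at $\lambda<\lambda'$. Adding their optimality inequalities gives $\bar q_i(p)\ge\bar q_i(p')$. It follows that $p\le p'$, since otherwise $p$ would beat $p'$ at $\lambda'$.

Thus $s_i$ is a nondecreasing step function. Its one-sided limits at $\lambda$ are maximizers at $\lambda$, so it is left-continuous and the score is well defined. Also $\bar a_i$ is nonincreasing, and $\bar\pi_i(\lambda)=\int_\lambda^1\bar a_i$.

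Give ineligible bidders $y_i=0$, and define $\lambda_i$ as in (1). In an ordinary round, $\theta_i$ is $s_i(\lambda_i)$ or the right limit $s_i(\lambda_i+)$, according to the tie-breaking order. The exception is that $\theta_i=\infty$ when $\lambda_i=1$ and $i$ loses the tie, and in that case $\bar\pi_i(\lambda_i)=0$. Whenever $\theta_i$ is finite,
$$(\theta_i-\lambda_i)\,\bar q_i(\theta_i)=\bar\pi_i(\lambda_i).\tag{3}$$

**Error terms.** Let $Q_i(p)=\Pr[\tilde v_i\ge p]$. Define
$$\alpha_t=\Big(\mathrm{OPT}(\mathbf D)-\int_0^1g(\bar a)\Big)^+,\qquad\beta_{i,t}=\int_0^1\big(q_i(s_i(\lambda)-2\delta)-\bar a_i(\lambda)\big)^+d\lambda.$$
Let $\gamma_{i,t}=(\bar q_i(\theta_i)-Q_i(\theta_i))^+$ if $\theta_i$ is finite, and $\gamma_{i,t}=0$ otherwise.

**Lemma 14.** *The revenue $\mathrm{rev}_t$ of round $t$ satisfies*
$$\mathrm{OPT}(\mathbf D)-\mathbb E_t\,\mathrm{rev}_t\le4n\delta+\alpha_t+\sum_i\mathbb E_t\Big[\beta_{i,t}+\gamma_{i,t}+\frac{n+1}{\delta^2}L_{i,t}\Big].$$

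*Proof.* First consider an ordinary round. Winners have $y_i\ge\lambda_i$ and losers have $y_i\le\lambda_i$. Hence $\sum_ix_i\lambda_i=\mathrm{Top}(y)-\sum_i(y_i-\lambda_i)^+$. Together with (3), this gives
$$\sum_{i:x_i=1}\theta_i=\mathrm{Top}(y)+\sum_i\big[\bar\pi_i(\lambda_i)-(y_i-\lambda_i)^+\big]-\sum_{i:\theta_i<\infty}(\theta_i-\lambda_i)\big(\bar q_i(\theta_i)-x_i\big).\tag{4}$$

Let $A_i(p)=\Pr_t[z_i\ge p]$ and $a_i(\lambda)=\Pr_t[y_i>\lambda]$. For almost every $\lambda$, $a_i(\lambda)=A_i(s_i(\lambda))$. The variable $\lambda_i$ is independent of $y_i$, and $\Pr_t[\lambda_i\le\lambda]=\partial_ig(a(\lambda))$. By (2), the first two terms on the right of (4) have total expectation
$$\int_0^1\big[g(a)+\nabla g(a)\cdot(\bar a-a)\big]\,d\lambda.$$
Monotonicity and concavity along nonnegative directions give $g(\bar a)\le g(a)+\nabla g(a)\cdot(\bar a-a)^+$. Since $\partial_ig\le1$, the integrand is at least $g(\bar a)-\sum_i(a_i-\bar a_i)^+$.

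In the last term of (4), $0\le\theta_i-\lambda_i\le1$, and $x_i$ has mean $A_i(\theta_i)$ given the other scores. So in an ordinary round, the expectation of (4) is at least
$$\int_0^1g(\bar a)-\sum_i\int_0^1(a_i-\bar a_i)^+-\sum_i\mathbb E_t\big[(\bar q_i(\theta_i)-A_i(\theta_i))^+\mid\text{ordinary}\big],\tag{5}$$
where infinite thresholds contribute zero.

Let $\ell_i(p)$ be the expected loss of bidder $i$ when her threshold is $p$. The density of $\tilde v_i$ is at most $1/\delta$. Markov's inequality, at distances $\delta^2$ and $\delta$ from $p$ respectively, gives
$$A_i(p)\ge Q_i(p)-2\delta-\frac{\ell_i(p)}{\delta^2},\qquad A_i(p)\le q_i(p-2\delta)+\frac{\ell_i(p)}\delta.$$
Use the first bound in the last sum of (5), and the second in the middle sum. The resulting terms in $\ell_i$ are controlled by
$$\mathbb E_tL_{i,t}=(1-\delta)\,\mathbb E_t[\ell_i(\theta_i)\mid\text{ordinary}]+\frac\delta n\int_0^1\ell_i(s_i(\lambda))\,d\lambda.$$
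Finally, the discounts cost at most $n\delta$. Audits have probability $\delta$ and nonnegative revenue, so they also cost at most $n\delta$. ∎

## A.2 Accuracy of the Optimistic Estimates

A *test* of $(i,p)$ is a round with $\theta_i=p$. Let $\mathcal E$ be the event that, for all $i$, all $p,x\in P$ and at all times, the $c$ tests of $(i,p)$ held so far satisfy
$$\#\{v_i\ge x\}\ge c\,q_i(x)-\delta c-C,\qquad\#\{\tilde v_i\ge p-\delta^2\}\le c\,Q_i(p-\delta^2)+\delta c+C.\tag{6}$$

Whether a test occurs is independent of $(v_i,\varepsilon_i)$ given the past. Let $S$ be either count minus $c$ times the corresponding probability. By Hoeffding's lemma, $\exp(\pm8\delta S-8\delta^2c)$ is a supermartingale. By Ville's inequality, each condition in (6) is ever violated with probability at most $e^{-8\delta C}$. Since $T\ge m\ge K^6$, we have $\delta C\ge K^3$. Therefore
$$\Pr[\mathcal E^c]\le2nK^2e^{-8K^3}\le n\delta.$$

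The next lemma holds path by path, in terms of the realized total loss $L$. Put
$$j=1+\big\lfloor\sqrt{L/(\delta^3T)}\big\rfloor,\qquad\eta=(2j+1)\delta\le4\delta+\frac L{\delta^2T},\qquad\omega=\eta+2\delta.$$

**Lemma 15.** *On $\mathcal E$:*

*(a) $\alpha_t\le J\eta$ for every $t$.*

*(b) $\beta_{i,t}\le\delta+\omega(1+2\ln K)$ for every $i$ and $t$.*

*(c) $\sum_{i,t}\gamma_{i,t}\le3n\delta T+(3n\delta T+L/\delta^2)(2+2\ln K)$.*

*Proof.* We first show that in every round,
$$\bar\pi_i(\lambda)\ge\pi_i(\lambda+\eta)\quad\text{for all }\lambda\in[0,1].\tag{7}$$
Take $x\in[\eta,1]$ and round it down to $x'\in P$. The $j$ prices $x'-l\delta$ with $j<l\le2j$ all lie in $P$. At one of them, say $p$, the tests of population $i$ carry total loss at most $L/j$.

A test of $(i,p)$ in which $v_i\ge x'$ and the bidder does not win has loss at least $j\delta$. There are thus at most $L/(j^2\delta)\le C$ such tests. By (6), $w_i(p)\ge c_i(p)(q_i(x')-\delta)-2C$, and so $\bar q_i(p)\ge q_i(x)$. Since $p\ge x-\eta$, we get $(p-\lambda)\bar q_i(p)\ge(x-\lambda-\eta)q_i(x)$ whenever $x\ge\lambda+\eta$. This proves (7).

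(a) Let $Y_i\in[0,1]$ be independent, with $\Pr[Y_i>\lambda]=\bar a_i(\lambda)$ almost everywhere. By (7) and Theorem 5, $\mathbb E(Y_i-\lambda)^+\ge\mathbb E((\phi_i-\eta)^+-\lambda)^+$ for all $\lambda\in[0,1]$. By (1), replacing $Y_i$ with $(\phi_i-\eta)^+$, one coordinate at a time, never raises the expectation of Top. Hence $\int g(\bar a)=\mathbb E\,\mathrm{Top}(Y)\ge\mathrm{OPT}(\mathbf D)-J\eta$.

(b) Assume $\omega<1-\delta$, as the claim is otherwise trivial. Take $\lambda\in[\omega,1-\delta]$ and put $s=s_i(\lambda)$. By (7), and because $\bar\pi_i$ is 1-Lipschitz,
$$(s-\lambda)\,q_i(s-2\delta)\le\pi_i(\lambda-2\delta)\le\bar\pi_i(\lambda-\omega)\le\bar\pi_i(\lambda)+\omega.$$
Since $s-\lambda=\bar\pi_i(\lambda)/\bar a_i(\lambda)$, the integrand of $\beta_{i,t}$ is at most $\omega\bar a_i/\bar\pi_i=-\omega(\ln\bar\pi_i)'$. We have $\bar\pi_i\le1$ and $\bar\pi_i(1-\delta)\ge\delta^2$, so this range contributes at most $2\omega\ln K$. The rest of $[0,1]$ contributes at most $\omega+\delta$.

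(c) Let $L_i(p)$ be the total loss in tests of $(i,p)$, and put $Z=3C+L_i(p)/\delta^2$. A win with $\tilde v_i<p-\delta^2$ has loss at least $\delta^2$. Also $Q_i(p-\delta^2)\le Q_i(p)+\delta$. So after $c$ tests, (6) gives
$$\bar q_i(p)-Q_i(p)\le3\delta+\min\{1,Z/c\}.$$
Since $Z\ge C\ge1$,
$$\sum_{c=0}^{T-1}\min\{1,Z/c\}\le Z\big(2+\ln(T/C)\big)=Z(2+2\ln K).$$
Sum over $i$ and $p$, using $KC=\delta T$. ∎

## A.3 Revenue Analysis for Algorithm 1

*Proof of Lemma 7.* Average Lemma 14 over $t$ and take expectations. On $\mathcal E$, apply Lemma 15, with $\eta\le4\delta+L/(\delta^2T)$. This bounds the average of $\alpha_t+\sum_i(\beta_{i,t}+\gamma_{i,t})$ by $O(n\log K\,(\delta+L/(\delta^2T)))$. Off $\mathcal E$, that average is at most $3n$, which adds at most $3n^2\delta$ in expectation. ∎

## A.4 The Lower Bound

*Proof of Theorem 9.* In this proof let
$$K=\lceil2m^{1/6}\rceil,\qquad\delta=\frac1{2K},\qquad\Delta=\frac\delta{20},\qquad p_l=\frac12+l\delta\quad(0\le l\le K).$$
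It suffices to force regret $\Delta/100$, which is at least $m^{-1/6}/12000$.

**The distributions.** Let $D^0$ have support $\{\frac14,p_0,\dots,p_K\}$, with $\Pr[v\ge p_l]=(\frac14-\Delta)/p_l$. The point $\frac14$ has mass at least $\frac12$, and each $p_l$ has mass more than $4\Delta$. The optimal price is $\frac14$, with revenue $\frac14$.

For $1\le j\le K$, obtain $D^j$ by moving mass $4\Delta$ from $p_{j-1}$ to $p_j$. Under $D^j$, the price $p_j$ earns at least $\frac14+\Delta$, and every other support point earns at most $\frac14$.

Average competitive play under $D^j$ over rounds and transcripts. The result is an incentive compatible, individually rational one-bidder mechanism, with allocation $x^j$ and utility $u^j$. By the usual payment bound, its revenue is at most $\sum_v(x^j(v)-x^j(v^-))\,v\,q(v)$. Here $v^-$ is the preceding support point, and the allocation below the support is zero.

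Since $x^0$ is monotone, we can fix $j\ge1$ with $x^0(p_j)-x^0(p_{j-1})\le1/K=2\delta$.

**The gain from hiding.** We may assume that competitive play has regret at most $\Delta/100$ under both $D^0$ and $D^j$, since otherwise it is the required ring. The payment bound then forces $x^0(\frac14)\ge0.99$ and $x^j(\frac14)\le0.01$.

Let the true distribution be $D^j$, with mean $\mu$. Incentive compatibility gives
$$G^0:=\mathbb E_{D^j}u^0(v)\ge0.99\big(\mu-\tfrac14\big).$$
Competitive play under $D^j$ has welfare at most $\mu-0.99/8$ and revenue at least $\frac14$. So $G^1:=\mathbb E_{D^j}u^j(v)$ satisfies $G^0-G^1\ge0.1$.

**The ring.** If $M_1>m$, everyone plays competitively. If $M_1\le m$, everyone follows the competitive strategies for $D^0$, with one exception. A member with value $p_j$ imitates $p_{j-1}$ with probability
$$\frac{4\Delta}{(1-M_1/N)\Pr_{D^j}[v=p_j]}\le1.$$
Given $X$, the transcript then has exactly its competitive law under $D^0$. Mavericks are best responding, because a lone bidder's best response does not depend on the prior. They earn $G^0$ per appearance.

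By incentive compatibility, an imitation costs at most $\delta(x^0(p_j)-x^0(p_{j-1}))\le2\delta^2$ on average. A drawn member imitates with probability at most $8\Delta$. So members earn at least $G^0-\kappa$ per appearance, where $\kappa=16\Delta\delta^2\le1/(80\sqrt m)$. Since $\kappa<0.1$, the ring is profitable.

**Stability.** A bidder is pivotal when exactly $m$ of the others are mavericks. This has probability
$$\Pr[\mathrm{Bin}(N-1,m/N)=m]=\Pr[M_1=m].$$
The mode of $M_1$ is $m$. By Chebyshev's inequality, mass at least $\frac34$ lies on at most $5\sqrt m$ integers. So this probability is at least $3/(20\sqrt m)$. Per appearance, joining therefore gains at least $0.1\cdot3/(20\sqrt m)-\kappa>0$.

**Regret.** A binomial variable with integer mean has that mean as a median. So with probability at least $\frac12$ the ring hides, and the seller earns at most $\frac14\le\mathrm{OPT}(D^j)-\Delta$ per round. Otherwise she earns at most $\mathrm{OPT}(D^j)$. Thus $\mathrm{Reg}\ge\Delta/2$. ∎

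# B Omitted Proofs for Rigging Rings

Constants in $O(\cdot)$ may depend on $n$ throughout this appendix.

## B.1 The Knockout Mechanism

Let $h(q)=g(q,\dots,q)$. This function is nondecreasing and concave, with $|h''|\le n^2$, and $d_F(r)=h(\Pr_F[v>r])$.

*Proof of Lemma 11.* (a) A bidder who reports $(v_i,D)$ has utility $\Phi_i-\Phi_{i-1}+W_D(r)/n-f$. Given the other messages, $\Phi_i$ has mean $\Phi_{i-1}$.

(b) The payments telescope to $r\sigma+\Phi_0-\frac1n\sum_iW_{F_i}(r)$. This equals $r\sigma$ if all report $D$. In general, by (2), it suffices to show that $g(a)\ge\frac1n\sum_ih(a_i)$.

As a function of two coordinates, $g$ has the form $c_0+c_1(a_i+a_j)-c_2a_ia_j$ with $c_2\ge0$. Replacing both coordinates by their average therefore does not increase $g$. Repeatedly averaging the largest and smallest coordinates converges to the diagonal. So $g(a)\ge h(\frac1n\sum_ia_i)$, and concavity of $h$ finishes the argument.

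(c) By (1),
$$\sum_i\big[W_r(v)-W_r(0,v_{-i})\big]=W_r(v)-J(v_{(J+1)}-r)^+.$$
By symmetry, $W_D(r)-\mathbb EW_r(0,v_{-i})=(W_D(r)-B_D(r))/n$. Under truthful play, a bidder with value $v_i$ thus has interim utility
$$\mathbb E_{v_{-i}}W_r(v_i,v_{-i})-W_D(r)+\frac{W_D(r)}n-f\ \ge\ \frac{B_D(r)}n-f\ \ge\ 0.$$
Truthful entry is at least as good as declining, so we need only consider deviations that always enter. By (b), the bidders' expected utilities then total at most $W_D(r)-nf$. By (a), each of the others still receives $W_D(r)/n-f$. The deviator can therefore receive no more than that. ∎

## B.2 Revenue on Similar Distributions

Call $H$ *accurate* if $\|W_H-W_D\|_\infty\le3\xi^{16}$.

**Lemma 16.** *For every $F$, $\|\rho_F\|_2=O(1/\xi)$ and $\int\rho_FR_F\ge\sup_rR_F(r)-O(\xi)$. If $H$ is accurate, then $\|B_H-B_D\|_\infty=O(\xi^4)$ and $\|\rho_H-\rho_D\|_2=O(\xi^2)$.*

*Proof.* Since $0\le R_F\le J$, comparing $\rho_F$ with the uniform density gives the first claim.

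For the second, fix $r$ and let $I=[r-\xi,r]$, or $I=[0,\xi]$ if $r<\xi$. Both $d_F$ and $B_F$ are nonincreasing, and $B_F$ is $J$-Lipschitz. So $R_F\ge R_F(r)-2J\xi$ on $I$. Compare $\rho_F$ with the uniform density on $I$, whose penalty is $\xi/2$.

Now let $H$ be accurate. The function $d_H-d_D$ is bounded by $J$ and has total variation at most $2J$. Integration by parts gives
$$\|d_H-d_D\|_2^2\le3J\|W_H-W_D\|_\infty=O(\xi^{16}).$$

We have $B_F(r)=\int_r^1\chi(\Pr_F[v>x])\,dx$, where $\chi(q)=J\Pr[\mathrm{Bin}(n,q)>J]=h(q)-qh'(q)$. Since $\chi'=-qh''$, for $q<q'$ we get
$$(\chi(q')-\chi(q))^2\le(h'(q)-h'(q'))^2\le h'(q)^2-h'(q')^2\le2n^2(h(q')-h(q)).$$
It follows that $\|B_H-B_D\|_\infty=O(\|d_H-d_D\|_2^{1/2})=O(\xi^4)$, and hence $\|R_H-R_D\|_2=O(\xi^4)$.

Finally, $\rho_F$ is the $L^2$ projection of $R_F/\xi^2$ onto the closed convex set of densities. Such a projection is 1-Lipschitz. ∎

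## B.3 Revenue Analysis for Algorithm 2

*Proof of Theorem 12.* Let $T_o$ be the number of open sale rounds. Put $f_t=0$ in trial rounds and write $d_t=d_{r_t}(v_t)$. In each open round, including trial rounds, define the loss
$$L_t=W_{r_t}(v_t)-\sum_{j\le\sigma_t}(v_{(j)}-r_t).$$
This is the sum of $|v_{(j)}-r_t|$ over $\min(\sigma_t,d_t)<j\le\max(\sigma_t,d_t)$. Let $L=\sum_tL_t$.

**Step 1: the ring has little to spend.** Let $G_t=W_D(r_t)/n-f_t$ in open rounds and $G_t=0$ otherwise, so that $G_t\in[-1,2]$. By Lemma 11(a), a maverick can secure $G_t$ whenever she is drawn. Lemma 4 therefore applies with $G_{i,t}=G_t$.

However the items are traded, they are worth at most $\sum_{j\le\sigma_t}v_{(j)}$. Declining saves at most $n\lceil\sqrt T\rceil$ in fees overall. So by Lemma 11(b),
$$\sum_a\mathbb EU_a\le n\sum_t\mathbb EG_t-\mathbb EL+n\lceil\sqrt T\rceil.\tag{8}$$
Comparing with Lemma 4 and using $T\ge m$, we obtain $\mathbb EL=O(T/\sqrt m)=O(\xi^{37}T)$.

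**Step 2: a false claim rarely passes the test.** With $\zeta=\xi^{18}$,
$$|\sigma_t-d_t|\le\#\{j\le J:|v_{(j)}-r_t|<\zeta\}+L_t/\zeta.\tag{9}$$
Trial reserves are uniform and independent of the values. Hence
$$\mathbb E\sum_{t\le T_1}|\sigma_t-d_t|=O(\xi^{18}T_1+\xi^{19}T)=O(\xi^{18}T_1).$$
Let $\widetilde W$ be $\widehat W$ with $d_t$ in place of $\sigma_t$. By Markov's inequality, $\|\widehat W-\widetilde W\|_\infty\le\xi^{16}$ except with probability $O(\xi^2)$.

The function $\widetilde W$ is an average of $T_1$ independent, bounded, nonincreasing functions. Its mean is the $J$-Lipschitz function $W_D$. Apply Chebyshev's inequality on a grid of mesh $\xi^{16}/(2J)$. This gives $\|\widetilde W-W_D\|_\infty\le\xi^{16}$ except with probability $O(\xi^{-48}/T_1)=O(\xi^{25})$.

By the triangle inequality, the test passes with an inaccurate $H$ with probability $O(\xi^2)$.

**Step 3: open rounds earn the benchmark.** In a sale round, Cauchy–Schwarz bounds the probability that $|v_{(j)}-r_t|<\zeta$ by $\|\rho_H\|_2\sqrt{2\zeta}=O(\xi^8)$. By (9), the expected sum of $|\sigma_t-d_t|$ over open sale rounds is $O(\xi^8T)$.

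By Lemma 11(b), trial revenue is nonnegative. Apart from unpaid fees, an open sale round earns at least
$$r_td_t+B_H(r_t)-\xi-|\sigma_t-d_t|.$$
Whether a round is open is determined before $r_t$ and $v_t$ are drawn. So the first two terms have conditional mean $\int\rho_H(r)\,(r\,d_D(r)+B_H(r))\,dr$. For accurate $H$, Lemma 16 shows that this is at least $\sup_rR_D(r)-O(\xi)$. With Step 2,
$$\mathbb E[\text{total revenue}]\ge\mathbb E[T_o]\sup_rR_D(r)-O(\xi T).\tag{10}$$

**Step 4: a profitable ring keeps the market open.** Put $S(H)=\xi+\int\rho_H(W_D-B_H)$. This is the conditional mean of $nG_t$ in an open sale round. It is bounded, and $S(D)\ge\xi$ because $W_D\ge B_D$. For accurate $H$, Lemma 16 gives $|S(H)-S(D)|=O(\xi^2)$. By (8) and Step 2,
$$\sum_a\mathbb EU_a\le T_1\int_0^1W_D+\mathbb E[T_o]\,S(D)+O(\xi^2T).$$

Under truthful play, $H=D$ and $\widehat W=\widetilde W$. By Lemma 11(c), this play is an equilibrium in every round that it reaches. Nobody declines, and the test passes with probability $1-O(\xi^{25})$. The bidders' competitive payoff is therefore at least
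$$T_1\int_0^1W_D+(T-T_1)\,S(D)-O(\xi^2T).$$
Profitability gives $(T-T_1-\mathbb ET_o)\,S(D)\le O(\xi^2T)$, so $\mathbb ET_o\ge T-O(\xi T)$. Substitute this into (10). The claim for regular $D$ follows from Theorem 5. ∎

## B.4 Impossibility for Unequal Distributions

*Proof of Theorem 13.* Let $\epsilon=1/100$ and $\tau=m/N\le1/100$. Consider three priors. Under $\mathbf D^0$, both values are uniform on $\{\frac23,1\}$. The other two are the point masses at $(1,\frac23)$ and $(\frac23,1)$. Their optimal revenues are $\frac56$, $1$ and $1$. We may assume that competitive play has regret at most $\epsilon$ under all three.

**Choosing the true prior.** Average competitive play under $\mathbf D^0$ over rounds and transcripts. Let $R$ be its revenue and $u_i(\cdot)\ge0$ its interim utilities. Let $s$ be the probability of a sale, and $s_0$ the probability that both values are $\frac23$ and the item is sold.

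The virtual values are $\frac13$ and $1$, so $\frac56-\epsilon\le R\le\frac34+\frac{s_0}3$. Welfare is thus at most $s-\frac{s_0}3\le s-\frac1{12}+\epsilon$. Welfare minus revenue is the average of $u_1(1)+u_2(\frac23)$ and $u_1(\frac23)+u_2(1)$. After relabeling the populations if necessary,
$$0\le u_1(1)+u_2(\tfrac23)\le s-R-\tfrac1{12}+\epsilon.\tag{11}$$
Let the true prior be the point mass at $(1,\frac23)$. Under it, competitive play gives the bidders nonnegative payoffs totaling at most $\epsilon$ per round.

**The ring.** Let $A$ be the event that $M_1,M_2\le N/2$. By Markov's inequality, $\Pr[A]\ge1-4\tau$. Off $A$, everyone plays competitively.

On $A$, everyone follows the competitive strategies for $\mathbf D^0$. A maverick uses her true value. A member of population $i$ independently uses her true value with probability $(\frac12-M_i/N)/(1-M_i/N)$, and the other value otherwise. Given $X$, the values used are independent and uniform. So the transcript has its $\mathbf D^0$ law, and mavericks are best responding. When both drawn bidders are members, any item sold is handed to the one from population 1.

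**Profitability and stability.** The bidders' total payoff per round is at least $\Pr[A](s-R)-\tau\ge s-R-5\tau$. By (11), this is at least $\frac1{12}-\epsilon-5\tau>\epsilon$. Moreover,
$$\frac1T\sum_a\mathbb E[U_a\mid X_a=1]\le u_1(1)+u_2(\tfrac23)+\epsilon\le s-R-\tfrac1{12}+2\epsilon<s-R-5\tau.$$
Pay each member $a$ the possibly negative amount $\mathbb E[U_a\mid X_a=1]-\mathbb E[U_a\mid X_a=0]$, computed before side payments. These payments have expected total $\sum_a(\mathbb E[U_a\mid X_a=1]-\mathbb EU_a)<0$. Return the balance to the members as equal lump sums. The ring is now stable and profitable.

On $A$, the seller earns $R\le\frac56$ per round. Off $A$, she earns at most $1$. Hence $\mathrm{Reg}\ge(1-4\tau)/6>\epsilon$. ∎
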